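\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof:}}\ }{\hfill$\square$\par}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\Do}{\mathcal D^{\circ}}
\newcommand{\La}{\mathcal L}
\newcommand{\Reach}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{Single-Input PTSC at the Cost of One Matching,\\ under Real or Complex Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
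Perturbation-tolerant structural controllability (PTSC) requires almost every realization of a structured system to stay controllable however some prescribed entries are changed. For one input, $n$ states and $f$ complex perturbed entries, Zhang and Xia gave a criterion that can be checked in $O(fn^4)$ time. This paper strengthens their theorem in three ways. For every structurally controllable single-input pattern, we find the exact degree of the controllability determinant in each free entry. We deduce a PTSC test that runs in linear time once a matching certifying structural controllability is given. We also prove that the same test is exact for real systems under real perturbations. Two limits are established. Deciding whether almost every real realization can be made uncontrollable by a real perturbation is coNP-hard, even with one input. With unboundedly many inputs, PTSC has no strongly subquadratic test under the strong exponential time hypothesis.
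\end{abstract}

\section{Introduction}
Faults and attacks can change some link weights of a network by large amounts, while the other weights keep values that are only roughly known. It is then natural to ask whether the topology alone protects controllability. The two extreme situations have inexpensive answers. With no altered weight, one has structural controllability \cite{Lin}, which takes a graph search and a bipartite matching. When all weights may take arbitrary nonzero values, one has strong structural controllability \cite{MY}, which can be tested in linear time \cite{WRS}.

For numerical systems, robustness is measured by the distance to uncontrollability \cite{Eising}. Prescribing the structure of the perturbation leads to the structured controllability radius problem (SCRP) \cite{KK}, which may be infeasible. Its feasibility is NP-hard for multi-input numerical systems with general affine perturbations \cite{ZXZ}.

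Zhang and Xia \cite{ZX} introduced perturbation-tolerant structural controllability (PTSC) to treat this question generically. Their Theorem~1 characterizes single-input PTSC under complex perturbations. For each of the $f$ perturbed entries it uses a separate Dulmage--Mendelsohn decomposition and up to $O(n)$ weighted matchings. The stated cost is $O(fn^4)$, which can reach $O(n^6)$. The journal version \cite{ZXWZ} also gives a decomposition-based polynomial test over the complex field, together with some graph conditions. A variant with nonzero unspecified entries is studied in \cite{PSSC}. To our knowledge, it was not known whether single-input PTSC can be tested as fast as structural controllability, or whether the criterion remains necessary for real perturbations.

We answer both questions affirmatively. The contributions are as follows.

1) For a structurally controllable single-input pattern, we express the degree of the controllability determinant in any free entry as a sum of three nonnegative graph quantities (Theorem~\ref{th:degree}). The criterion of \cite{ZX} decides whether this degree is zero.

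2) We give a necessary and sufficient condition for single-input PTSC that holds over both $\R$ and $\C$ (Theorem~\ref{th:main}). Given one matching of the nominal pattern, it is checked for all entries together in linear time (Theorem~\ref{th:time}). Under the strong exponential time hypothesis (SETH), this bound cannot extend to unboundedly many inputs (Proposition~\ref{pr:ov}).

3) Over $\C$, a single-input pattern that is not PTSC is vulnerable at almost every realization \cite{ZX}. Over $\R$ this implication fails, and we prove that recognizing almost-everywhere vulnerability is coNP-hard (Theorem~\ref{th:hard}). Unlike the reduction in \cite{ZXZ}, ours uses one input, independently perturbed entries and no numerical data.

From \cite{ZX} we borrow the plan of varying one entry at a time and examining left null vectors at the zero and nonzero roots of a block-triangular minor. The new step is to read the answer for all entries from a single dominator tree. Pairing this tree with a loop nesting forest is an idea of Georgiadis, Italiano and Parotsidis \cite{GIP}.

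Section II compares the two fields, and Section III collects graph tools. Section IV contains the degree formula, the criterion and the algorithm. Section V turns to SCRPs, and Section VI concludes. The longer proofs are in the appendix.

\emph{Notations:} $\mathbf 1_i$ is the $i$th unit vector. A statement is \emph{generic} if it holds outside a proper algebraic subset. ``Almost every'' refers to Lebesgue measure. Roots are counted with multiplicity. Running times are for a random-access machine, with patterns given by adjacency lists.

\section{PTSC over the Real and Complex Fields}
\subsection{Notion of PTSC}
Consider $\dot x=Ax+Bu$ with $n$ states, over $\K=\R$ or $\C$. A structured matrix has entries in $\{0,*\}$, and a $\K$-realization replaces each $*$ by an element of $\K$. Let $[\bar A,\bar B]$ be the nominal structure and $\bar F$ a perturbation structure of the same size.

\begin{definition}
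A $\K$-realization of $[\bar A,\bar B]$ is \emph{$\K$-tolerant} if it is controllable after the addition of any $\K$-realization of $\bar F$. The pair $(\bar A,\bar B)$ is \emph{$\K$-PTSC} w.r.t.\ $\bar F$ if almost every $\K$-realization is $\K$-tolerant.
\end{definition}

For one input, $\C$-PTSC agrees with the notion in \cite{ZX}; see statement (c) of Theorem~\ref{th:main}.

Put $\bar H=[\bar A,\bar B]\vee\bar F$, the entrywise OR. Its graph $\G=(\mathcal V,\E)$ has one vertex per column and an edge $e=(j,i)$ from $j$ to $i$ whenever $\bar H_{ij}=*$. The corresponding entry is the weight $a_e$, and $a$ is the vector of weights. The edges coming from $\bar F$ form the set $\E_{\bar F}$. The size of the instance is $L=|\mathcal V|+|\E|$.

Write $H_\lambda=[A-\lambda I,B]$ for the pencil with weights $a$. By the Popov--Belevitch--Hautus (PBH) test, $a$ is uncontrollable if and only if $q\T H_z=0$ for some $z\in\C$ and $q\ne0$. With $q_v=0$ at input vertices, column $v$ of this equation reads
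\begin{equation}\label{eq:col}
\sum_{y:\,(v,y)\in\E}a_{(v,y)}\,q_y=z\,q_v .
\end{equation}

\subsection{Relation between the Two Fields}
\begin{proposition}\label{pr:field}
For any number of inputs, $\R$-PTSC and $\C$-PTSC are equivalent.
\end{proposition}
\begin{pf}
Both fail if $\E=\E_{\bar F}$, so assume otherwise. Let $U_\K\subseteq\K^{\E}$ be the set of uncontrollable weight vectors, and let $\pi$ delete the coordinates in $\E_{\bar F}$. Then $\K$-PTSC means that $\pi(U_\K)$ has measure zero.

Fix the support $S$ of $q$. If $v$ has an edge into $S$, solve (\ref{eq:col}) for the weight of one such edge. If it has none, (\ref{eq:col}) is trivial for $v\notin S$ and says $z=0$ for $v\in S$. Different columns involve different weights. So $U_\C$ is the union of the images of finitely many rational maps $\varphi_S$ with real coefficients, each defined on a set $(\C\setminus\{0\})^S\times\C^k$.

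Suppose no $\pi\circ\varphi_S$ has a surjective differential at any point. Then $\pi(U_\C)$ lies in a proper algebraic subset. That subset and its set of real points are null in their respective spaces, so both properties hold.

Otherwise some $\pi\circ\varphi_S$ has a surjective differential on a nonempty Zariski-open set. This set contains a real point. By the submersion theorem, $\pi(U_\R)$ and $\pi(U_\C)$ both have interior points, so both properties fail.
\end{pf}

The two fields do differ when PTSC fails, much as typical and generic ranks differ in matrix completion \cite{BBS}.

\begin{example}\label{ex:real}
Let
\[
A=\begin{bmatrix}0&a_{12}\\a_{21}&0\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\t\end{bmatrix},
\]
with only $t$ perturbed. Then $\det[b,Ab]=a_{21}b_1^2-a_{12}t^2$. A realization with $a_{12}a_{21}b_1\neq0$ is never $\C$-tolerant. If it is real, it is $\R$-tolerant exactly when $a_{12}a_{21}<0$.
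\end{example}

\section{Preliminaries and Terminologies}
From now on there is one input, unless stated otherwise. Its vertex is $r=n+1$, and $(\bar A,\bar b)$ is assumed structurally controllable. Put
\[
P(a)=\det[b,Ab,\dots,A^{n-1}b],\qquad a\in\C^{\E}.
\]

\subsection{Matchings and Minors}
A \emph{matching} is a set of edges with distinct tails (columns) and distinct heads (rows). Structural controllability means that $r$ reaches every vertex and there is a matching of size $n$ \cite{Lin,Murota}. Both properties pass from the nominal graph to $\G$. Paths and cycles are simple, and a self-loop is a cycle. The distance from $r$ to $v$ is $\dist(v)$.

A \emph{$j$-family} $\Phi$ consists of a path from $r$ to $j$ and any number of cycles, all vertex-disjoint. The path is trivial if $j=r$. The size $|\Phi|$ is the number of edges. Let $H_\lambda^{-j}$ be $H_\lambda$ without column $j$. The usual expansion of a determinant \cite{Reinschke} gives
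\begin{equation}\label{eq:minor}
N_j(\lambda):=\det H^{-j}_\lambda=\sum_{\Phi}\pm\lambda^{n-|\Phi|}\prod_{e\in\Phi}a_e ,
\end{equation}
summed over the $j$-families. The monomials are distinct, so none cancels and $N_j\not\equiv0$.

\subsection{Dominators and Loops}
A vertex $w$ \emph{dominates} $v$ if every path from $r$ to $v$ contains $w$. This is the ancestor relation of a tree rooted at $r$. Let $d(v)$ and $\dep(v)$ be the parent and depth of $v$ in this tree, with $\dep(r)=0$. Let $\D(w)$ be the set dominated by $w$, and $\Do(w)=\D(w)\setminus\{w\}$. The definition gives two facts.

(D1) An edge with head in $\Do(w)$ has its tail in $\D(w)$. Hence a walk that avoids $w$ and ends in $\D(w)$ lies in $\Do(w)$.

(D2) The vertex $w$ reaches all of $\D(w)$ within $\D(w)$.

Fix a depth-first search (DFS) tree from $r$. Let $\mathrm{loop}(h)$ consist of the DFS descendants of $h$, including $h$, that reach $h$ through DFS descendants of $h$. These sets are strongly connected, and they are the descendant sets of a forest, the \emph{loop nesting forest}. Every cycle lies in $\mathrm{loop}(h)$ for one of its own vertices $h$ \cite[Sec.~2.2]{GIP}.

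\begin{lemma}[\cite{Buchsbaum}]\label{le:tools}
The dominator tree and a loop nesting forest can be computed in linear time. A batch of nearest common ancestor queries in a forest can be answered in time linear in the number of vertices and queries.
\end{lemma}

\section{Necessary and Sufficient Condition}
We compute the degree $\deg_eP$ of $P$ in the weight of an edge $e=(j,i)$, and then decide when it vanishes.

\subsection{One-Edge Product Formula}
Suppose $a$ is controllable and $N_j(z)=0$. Since $H_z$ has rank $n$, the left null space of $H_z^{-j}$ is a line. It is spanned by the unique vector $q(z)$ with
\begin{equation}\label{eq:q}
q(z)\T H_z=\mathbf 1_j\T .
\end{equation}

\begin{proposition}\label{pr:prod}
If $P(a)\ne0$ and $N_j$ is not the zero polynomial at $a$, then for all $t\in\C$,
\begin{equation}\label{eq:prod}
P(a+t\mathbf 1_e)=P(a)\prod_{z:\,N_j(z)=0}\bigl(1+t\,q_i(z)\bigr).
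\end{equation}
\end{proposition}
\begin{pf}
We first prove this on a dense set of unstructured pairs $(A,b)$.

Let $j=r$ and let $A$ have distinct eigenvalues. Multiply the perturbed controllability matrix on the left by the matrix with rows $q(z)\T$. The result is $\operatorname{diag}(1+tq_i(z))$ times a Vandermonde matrix, which gives (\ref{eq:prod}).

Let $j\le n$. Let $\chi$ be the characteristic polynomial of $A$, and $\mathcal O$ the observability matrix of $(A,\mathbf 1_j\T)$. Assume $b_j\ne0$ and $\det\mathcal O\ne0$. We use the classical resultant identity
\[
\det\mathcal O\cdot P=\pm\prod_{\chi(\xi)=0}N_j(\xi)=\pm b_j^{\,n}\prod_{N_j(z)=0}\chi(z),
\]
whose signs do not depend on $(A,b)$. The first equality follows by diagonalizing $A$ in $N_j=\pm\mathbf 1_j\T\operatorname{adj}(\lambda I-A)b$, and extends by continuity. The second holds because $N_j$ has leading term $\pm b_j\lambda^{n-1}$.

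Adding $t$ to $A_{ij}$ leaves $N_j$ unchanged. It also leaves $\det\mathcal O$ unchanged, since each row of $\mathcal O$ changes by a combination of earlier rows. By (\ref{eq:q}), it multiplies $\chi(z)$ by
\[
1+t\,\mathbf 1_j\T(A-zI)^{-1}\mathbf 1_i=1+tq_i(z).
\]
This gives (\ref{eq:prod}).

Now approximate the given pair by pairs of these kinds. Some roots of the approximating minors converge to the roots of $N_j$, with the right multiplicities, and the others tend to infinity. For the former, $q(z)$ converges because the limiting $H_z$ has full row rank. For the latter, (\ref{eq:q}) gives $\|q(z)\|\le(|z|-\|A\|)^{-1}\to0$, so their factors tend to $1$.
\end{pf}

Thus $\deg_eP$ is the number of roots $z$ of $N_j$ with $q_i(z)\ne0$, for generic $a$. Call these roots \emph{active}.

\subsection{Condition for Zero Mode}
If $e$ belongs to a matching of size $n$, put
\[
\zeta(e)=n-\max\{|\Phi|:\Phi\text{ is a $j$-family}\}.
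\]
Otherwise put $\zeta(e)=0$. The next statement is \cite[Prop.~3]{ZX} with the multiplicity recorded.

\begin{proposition}\label{pr:zero}
The number of active zero roots is $\zeta(e)$. It is positive if and only if $e$ belongs to some matching of size $n$ and every such matching covers column $j$.
\end{proposition}
\begin{pf}
By (\ref{eq:minor}), zero has generic multiplicity $n-\max|\Phi|$. If this is positive, $H_0^{-j}$ has rank $n-1$. Then $q_i(0)\ne0$ exactly when the rows of $H_0^{-j}$ other than $i$ are independent. Generically this means that a matching of size $n-1$ avoids row $i$ and column $j$, that is, $e$ extends to a matching of size $n$. Finally, the $j$-families of size $n$ are the matchings of size $n$ that miss column $j$.
\end{pf}

\subsection{Condition for Nonzero Mode}
\begin{definition}
The \emph{gate} $s(e)$ is the dominator of $j$ of least depth that lies on every cycle through $e$. The set $\Reach(e)$ consists of the vertices reachable from $i$ within $\Do(s(e))$. It contains $i$ if $i\in\Do(s(e))$, and is empty otherwise.
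\end{definition}

The gate exists because $j$ is a candidate. It equals $r$ exactly when $e$ lies on no cycle. Let $\mu(e)$ be the largest number of vertices covered by disjoint cycles within $\Reach(e)$. For a vertex $s$, put
\[
\nu(s)=\max_\Phi|\Phi|-\dist(s),
\]
where $\Phi$ ranges over the $s$-families avoiding $\Do(s)$. Every path from $r$ to $s$ is such a family, so $\nu(s)\ge0$.

\begin{proposition}\label{pr:nonzero}
The number of active nonzero roots is $\nu(s(e))+\mu(e)$.
\end{proposition}

The proof is in Appendix~\ref{ap:nonzero}. Call $s$ \emph{rigid} if $\nu(s)=0$. Rigidity can be recognized without optimization. Let $r=d_0,\dots,d_p=s$ be the dominators of $s$ in order. The \emph{layers} of $s$ are
\[
\La_k=\Do(d_k)\setminus\D(d_{k+1}),\qquad 0\le k<p .
\]
A \emph{crossing} of $\La_k$ is a path from $d_k$ to $d_{k+1}$ whose interior, possibly empty, lies in $\La_k$.

\begin{lemma}\label{le:rigid}
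1) A vertex is rigid if and only if each of its layers induces an acyclic graph and has crossings of only one length.

2) Among the gates of all edges, let $y$ maximize $\dist(y)$. Then every rigid gate dominates $y$.
\end{lemma}

The proof is in Appendix~\ref{ap:rigid}. By the second part, only one branch of the dominator tree has to be examined.

\subsection{Necessary and Sufficient Condition}
\begin{theorem}\label{th:degree}
For every edge $e$ of a structurally controllable single-input pattern,
\[
\deg_eP=\zeta(e)+\nu(s(e))+\mu(e).
\]
\end{theorem}
\begin{pf}
Apply Proposition~\ref{pr:prod} at a generic $a$, and count the active roots by Propositions~\ref{pr:zero} and~\ref{pr:nonzero}.
\end{pf}

\begin{theorem}\label{th:main}
Let the single-input pair $(\bar A,\bar b)$ be structurally controllable, and let $\bar F$ be arbitrary. The following are equivalent.

(a) $(\bar A,\bar b)$ is $\R$-PTSC w.r.t.\ $\bar F$.

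(b) $(\bar A,\bar b)$ is $\C$-PTSC w.r.t.\ $\bar F$.

(c) Every controllable complex realization is $\C$-tolerant.

(d) In $\G$, each $e=(j,i)\in\E_{\bar F}$ satisfies all of:
\begin{enumerate}
\item no matching of size $n$ contains $e$, or some such matching misses column $j$;
\item each layer of $s(e)$ induces an acyclic graph and has crossings of only one length;
\item $\Reach(e)$ induces an acyclic graph.
\end{enumerate}
\end{theorem}
\begin{pf}
By Theorem~\ref{th:degree}, Proposition~\ref{pr:zero} and Lemma~\ref{le:rigid}, statement (d) says that $P$ involves no perturbed weight. This gives (c), and (c) gives (b). If (d) fails, then for generic values of the unperturbed weights $P$ is a nonconstant polynomial in the perturbed ones. It has a complex zero, so (b) fails. Proposition~\ref{pr:field} gives the equivalence of (a) and (b).
\end{pf}

\begin{example}
Take \cite[Example~1]{ZX} with its second perturbation. The nominal weights are $b_1,a_{21},a_{32},a_{41},a_{42},a_{44}$, and $b_4,a_{33}$ are perturbed. The dominator tree has edges $r\to1\to2\to3$ and $r\to4$. Each self-loop has its own vertex as gate, and all other gates equal $r$. We obtain
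\[
\begin{array}{c|cccccccc}
&b_1&b_4&a_{21}&a_{32}&a_{41}&a_{42}&a_{33}&a_{44}\\\hline
\zeta&2&0&1&0&0&0&0&0\\
\nu&0&0&0&0&0&0&1&3\\
\mu&2&1&2&1&1&1&0&0
\end{array}
\]
The column sums are the degrees of the determinant computed in \cite{ZX}, which factors as
\[
b_1^3a_{21}^2a_{32}(a_{44}-a_{33})(a_{44}^2b_4+a_{44}a_{41}b_1+a_{42}a_{21}b_1).
\]
The entry $a_{33}$ violates Condition 2), and $b_4$ violates Condition 3).
\end{example}

\subsection{Verification}
\begin{theorem}\label{th:time}
In the setting of Theorem~\ref{th:main}, suppose a matching $\mathcal M$ of size $n$ of $[\bar A,\bar b]$ is given. Then all edges with $\deg_eP=0$ can be listed, and PTSC decided, deterministically in $O(L)$ time.
\end{theorem}
\begin{pf}
We give the algorithm in four steps, each of linear cost. Let $\G_t$ be the subgraph induced by the vertices of depth greater than $t$. By (D1), it is the disjoint union of the graphs induced by the sets $\Do(w)$ with $\dep(w)=t$.

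\emph{Step 1 (Condition 1).} In the bipartite graph of $\bar H$, direct all edges from columns to rows, and add the reverse of each edge of $\mathcal M$. Another maximum matching differs from $\mathcal M$ by alternating cycles and at most one alternating path, which starts at the column missed by $\mathcal M$. So column $j$ can be missed exactly when it is reachable from that column. If it is not reachable, $e$ is in a maximum matching exactly when its ends lie in one strong component. One search and one computation of strong components decide Condition 1) for all edges.

\emph{Step 2 (gates).} Put $\sigma(e)=\dep(s(e))$. By (D1), a cycle through $e$ avoids the dominator of $j$ at depth $t$ if and only if it lies in $\G_t$. So $\sigma(e)$ is the least $t$ for which $e$ lies on no cycle of $\G_t$.

Let $h$ be the nearest common ancestor of $i$ and $j$ in the loop nesting forest. If there is none, $e$ lies on no cycle and $\sigma(e)=0$. Otherwise we claim that $\sigma(e)=\dep(h)$. Note that $h\ne r$, since no edge enters $r$.

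For $g\ne r$, the strongly connected set $\mathrm{loop}(g)$ avoids $d(g)$, which is a proper DFS ancestor of $g$. By (D1), all its vertices have depth at least $\dep(g)$. Since $e$ lies on a cycle in $\mathrm{loop}(h)$, we get $\sigma(e)\ge\dep(h)$. Conversely, any cycle through $e$ lies in $\mathrm{loop}(g)$ for one of its vertices $g$. Then $h\in\mathrm{loop}(g)$, so $\dep(g)\le\dep(h)$, and the cycle is not in $\G_{\dep(h)}$. The claim follows.

Lemma~\ref{le:tools} now gives all $\sigma(e)$. A traversal of the dominator tree, keeping the current branch in an array, gives all gates.

\emph{Step 3 (Condition 2).} Find the gate $y$ of Lemma~\ref{le:rigid} by breadth-first search. Test each layer of $y$ for acyclicity. If it is acyclic, compare its shortest and longest crossings by a pass in topological order. The test for $\La_k$ reads only edges with tail in $\La_k\cup\{d_k\}$, so the total cost is linear. By Lemma~\ref{le:rigid}, a gate $s$ is rigid exactly when it dominates $y$ and the first $\dep(s)$ layers pass.

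\emph{Step 4 (Condition 3).} In rounds $t=0,1,\dots$, delete the remaining vertices of depth $t$, and then repeatedly delete vertices with no remaining out-neighbor. With out-degree counters, all rounds together take linear time. The survivors of round $t$ are the vertices that reach a cycle within $\G_t$.

If $\dep(i)\le\sigma(e)$, then $\Reach(e)$ is empty. Otherwise, by (D1), the dominator of $i$ at depth $\sigma(e)$ also dominates $j$, so it is $s(e)$. In that case $\Reach(e)$ is the set reachable from $i$ in $\G_{\sigma(e)}$. In both cases Condition 3) holds exactly when $i$ does not survive round $\sigma(e)$.
\end{pf}

\begin{remark}
Including the search for $\mathcal M$, the cost is $O(L\sqrt n)$ by \cite{HK}, or $L^{1+o(1)}$ by the deterministic flow algorithm of \cite{flow}. When structural controllability is not known beforehand, a matching problem cannot be avoided. Given a square pattern $\bar M$, take $\bar A=\operatorname{diag}(\bar M,0)$, a full column $\bar b$, and $\bar F=0$. This pair is PTSC exactly when $\bar M$ has a perfect matching.
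\end{remark}

Some restriction on the inputs is needed in Theorem~\ref{th:time}, as shown in Appendix~\ref{ap:ov}.

\begin{proposition}\label{pr:ov}
Assume SETH, and let the number of inputs be unrestricted. Then PTSC cannot be decided in $O(L^{2-\varepsilon})$ time for any $\varepsilon>0$, even if a nominal matching of size $n$ is given.
\end{proposition}

\section{Implications to SCRPs}
The SCRP of a controllable realization is feasible over $\K$ exactly when that realization is not $\K$-tolerant. For one input, Theorems~\ref{th:main} and~\ref{th:time} therefore recognize the patterns whose real or complex radius is almost always infinite. Run on the nominal pattern alone, the algorithm returns the unique largest set of existing links that can be perturbed together while PTSC holds.

When PTSC fails, the complex SCRP is feasible almost everywhere. The real SCRP is feasible on an open set, by the proof of Proposition~\ref{pr:field}. It is feasible almost everywhere if the sum in Theorem~\ref{th:degree} is odd for some $e\in\E_{\bar F}$. Indeed, generic real values of the other weights leave a real polynomial of odd degree in $a_e$.

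Example~\ref{ex:real} shows that the real SCRP can also be infeasible on an open set. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion separates these two behaviors.

\begin{theorem}\label{th:hard}
Given a structurally controllable single-input pair $(\bar A,\bar b)$ and a structure $\bar F$, it is coNP-hard to decide whether the real SCRP is feasible for almost every real realization. This holds even if no perturbed edge lies on a cycle of $\G$.
\end{theorem}

The proof is in Appendix~\ref{ap:hard}.

\section{Conclusion}
For one input, the dominator tree yields the degree of the controllability determinant in every free entry. As a result, PTSC over either field costs only linear time beyond the matching needed for structural controllability. Almost-everywhere vulnerability to real perturbations is coNP-hard to recognize. We have not determined whether the linear bound extends to a fixed number of inputs greater than one.

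\appendices
\section{Proof of Proposition~\ref{pr:nonzero}}\label{ap:nonzero}
For a set $S$ of states, let $\partial S$ be the set of vertices outside $S$ that have an edge into $S$.

\begin{lemma}\label{le:support}
For generic $a$, the following holds. If $z\ne0$, $q\neq0$ has support $S$, and $q\T H_z^{-j}=0$, then $\partial S$ is a single vertex $w$, and $j\in S\cup\{w\}$.
\end{lemma}
\begin{pf}
Fix $S$ and normalize one coordinate of $q$ to $1$. Then $(z,q)$ has $|S|$ free parameters. Equation (\ref{eq:col}) is imposed at the $k$ vertices of $(S\cup\partial S)\setminus\{j\}$. If one of them has no edge into $S$, it belongs to $S$ and its equation has no solution.

Otherwise each equation determines one weight of its own column as a rational function of the other parameters. So the weight vectors admitting support $S$ lie in an algebraic set of dimension at most $|\E|+|S|-k$. Since $r$ reaches $S$, we have $\partial S\ne\emptyset$. Hence $k>|S|$ unless $S$ is as stated. There are finitely many sets $S$.
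\end{pf}

In this situation $S\subseteq\Do(w)$, and $w$ dominates $j$. Moreover,
\begin{equation}\label{eq:back}
\text{a path that ends in $S$ and avoids $w$ lies in $S$.}
\end{equation}

\textbf{\emph{Proof of Proposition~\ref{pr:nonzero}:}}
Write $s=s(e)$ and $\Reach=\Reach(e)$. We have $j\notin\Reach$, since otherwise a cycle through $e$ would avoid $s$. Partition $H^{-j}_\lambda$ into the following square diagonal blocks:
\[
\begin{array}{c|c|c}
&\text{rows}&\text{columns}\\\hline
M_1&\{1,\dots,n\}\setminus\Do(s)&\mathcal V\setminus\D(s)\\
M_2&\Reach&\Reach\\
M_3&\Do(s)\setminus\Reach&\D(s)\setminus(\Reach\cup\{j\})
\end{array}
\]
By (D1) and the definition of $\Reach$, the matrix is block upper triangular. So $N_j=\pm\det M_1\det M_2\det M_3$, where an empty block has determinant $1$.

The three blocks contain disjoint sets of weights. Multiplying the weights of one block by $c\ne0$ multiplies its roots by $c$. Hence, after removing the powers of $\lambda$, the pairwise resultants of the three determinants are not identically zero. Generically, no two blocks share a nonzero root.

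Apply (\ref{eq:minor}) to the graph induced by $\mathcal V\setminus\Do(s)$. The terms of $\det M_1$ correspond to its $s$-families, the smallest of which has size $\dist(s)$. So $\det M_1$ generically has $\nu(s)$ nonzero roots. The terms of $\det M_2$ correspond to sets of disjoint cycles in $\Reach$, so it has $\mu(e)$ nonzero roots.

It remains to show that exactly these nonzero roots are active. Take a nonzero root $z$ of $N_j$. Split $q(z)$ into $q^1,q^2,q^3$ by blocks, and let $S,w$ be as in Lemma~\ref{le:support}.

\emph{Roots of $M_1$.} The other two blocks are nonsingular, so $q^1\ne0$ and $S\not\subseteq\Do(s)$. Both $w$ and $s$ dominate $j$, and $S\subseteq\Do(w)$. Hence $w$ has smaller depth than $s$. In particular $w\ne j$, so $j\in S$. By the definition of the gate, some cycle through $e$ avoids $w$. It contains a path from $i$ to $j$, and (\ref{eq:back}) gives $i\in S$.

\emph{Roots of $M_2$.} Now $q^1=0$ and $q^2\ne0$. So some path within $\Reach$ leads from $i$ to $S$. If $w$ belonged to $\Reach$, then $\D(w)\subseteq\Do(s)$ and (D2) would give $j\in\Reach$. Thus the path avoids $w$, and (\ref{eq:back}) gives $i\in S$.

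\emph{Roots of $M_3$.} Now $q^1=0$ and $q^2=0$. Row $i$ belongs to the first or second block, so $q_i(z)=0$. \hfill$\square$

\section{Proof of Lemma~\ref{le:rigid}}\label{ap:rigid}
1) By (D1), the paths from $r$ to $s$ are exactly the concatenations of one crossing from each layer. A cycle that avoids $\Do(s)$ and all the $d_k$ lies in a single layer. To see this, apply (D1) to the largest $k$ for which the cycle meets $\D(d_k)$. Under the stated condition, every $s$-family avoiding $\Do(s)$ is therefore a path of length $\dist(s)$, and $s$ is rigid.

Conversely, let $s$ be rigid. Then all crossings of a layer $\La_k$ have the same length $\ell$. Also, each crossing meets each cycle in $\La_k$, since a disjoint cycle would enlarge a family.

Suppose $\La_k$ contains a cycle $Z$. Then $(d_k,d_{k+1})$ is not an edge. No vertex of $\La_k$ lies on all crossings, because it would dominate $d_{k+1}$. By Menger's theorem there are two crossings $Q_1,Q_2$ with disjoint interiors. Label each interior vertex by its position on its crossing, and cut $Z$ at the labeled vertices. The labels cannot increase all the way around $Z$. So some piece runs from a vertex $v$ to a vertex $v'$ whose label is no larger.

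If $v,v'$ lie on the same crossing, this piece closes a cycle in $\La_k$ that misses the other crossing. If they lie on different crossings, follow the first to $v$, then the piece, then the second from $v'$. This is a crossing longer than $\ell$. Both cases are contradictions.

2) Suppose a rigid gate $s$ does not dominate $y$. As $\dist(y)\ge\dist(s)$, the vertex $y$ is not a proper dominator of $s$. So $y$ lies in a layer $\La_k$ of $s$.

Being a gate other than $r$, the vertex $y$ lies on a cycle that avoids $d(y)$. By (D1), this cycle lies in $\Do(d(y))\subseteq\Do(d_k)$. It must leave the acyclic layer $\La_k$, and by (D1) it does so at $d_{k+1}$. Thus $y$ reaches $d_{k+1}$ through $\La_k$.

There is also a path from $r$ to $y$ that avoids $d_{k+1}$. After $d_k$, it runs within $\La_k$. Since $\La_k$ is acyclic, the two pieces form a crossing through $y$. This crossing extends to a path from $r$ to $s$, whose length is $\dist(s)$ by rigidity. Hence $\dist(y)<\dist(s)$, a contradiction. \hfill$\square$

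\section{Proof of Proposition~\ref{pr:ov}}\label{ap:ov}
Let $\mathcal X,\mathcal Y$ be families of $K$ subsets of $\{1,\dots,k\}$ each. Under SETH, no $O(K^{2-\varepsilon}k^{O(1)})$ algorithm decides whether some $X\in\mathcal X$ and $Y\in\mathcal Y$ are disjoint \cite{Williams}. By adding two new elements to every $Y$, we may assume $|Y|\ge2$.

Create a state for each $X$, each $Y$ and each element $c$, with the following edges.
\begin{itemize}
\item Each $X$ and each $c$ has a nominal self-loop. There is a nominal edge $(c,X)$ when $c\notin X$.
\item Each $Y$ has a perturbed self-loop.
\item For each $Y$ and $c\in Y$, an input $r_{Yc}$ has a nominal edge to $Y$ and a perturbed edge to $c$.
\item An input $r_0$ has nominal edges to all $X$ and $c$, and perturbed edges to all $Y$.
\end{itemize}
The size is $O(Kk)$. The nominal self-loops and one input edge per $Y$ form a matching covering all states. Take generic nominal weights.

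Suppose $X\cap Y=\emptyset$. Let $z$ be the loop weight at $X$. Set $q_X=q_Y=1$ and $q_c=a_{(c,X)}/(z-a_{(c,c)})$ for $c\notin X$, with all other coordinates zero. Equation (\ref{eq:col}) holds at all states other than $Y$, and the perturbed loop makes it hold at $Y$. The perturbed edges make it hold at $r_0$ and at each $r_{Yc}$, because $q_Y\neq0$ and $q_c\ne0$ for $c\in Y$. At the other inputs it holds with zero perturbation. So PTSC fails.

Suppose there is no disjoint pair, and let $(z,q)$ satisfy (\ref{eq:col}) everywhere for some perturbation. If $z$ is the loop weight at some $X$, then $q_c=0$ for all $c\in X$. Otherwise all $q_X$ vanish and at most one $q_c$ is nonzero. In both cases each $Y$ contains an element $c$ with $q_c=0$, and column $r_{Yc}$ gives $q_Y=0$. What remains of $q$ solves the PBH equations of the unperturbed subsystem on the states $X,c$ with input $r_0$. This subsystem is structurally controllable, so $q=0$. Hence PTSC holds. \hfill$\square$

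\section{Proof of Theorem~\ref{th:hard}}\label{ap:hard}
We reduce from not-all-equal 3-satisfiability, which is NP-complete \cite{Schaefer}. It asks for a truth assignment under which no clause has three literals of equal value. We build a pattern whose $\R$-tolerant realizations have positive measure exactly when such an assignment exists.

\emph{Construction.} Edges are nominal unless called perturbed. Start with a path $r\to v_1\to\dots\to v_9$ and a perturbed edge $(r,v_9)$.

A \emph{cell} is a new $4$-cycle with a distinguished vertex $c$, by which we name it, and an edge $(v_9,c)$. We create:
\begin{itemize}
\item for each literal, a cell with the further edge $(v_2,c)$;
\item for each variable, a cell with the further edge $(v_6,c)$;
\item for each clause, a cell with both further edges.
\end{itemize}

A \emph{test of order} $k\in\{1,2\}$ between cells $c,c'$ is a new cycle of length $2k$. One of its vertices receives an edge from $c$, and the opposite vertex receives a perturbed edge from $c'$.

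Join the cell of a variable $X$ to the literal $X$ by a test of order $1$, and to the literal $\neg X$ by a test of order $2$. Join the cell of a clause $(\ell_1,\ell_2,\ell_3)$ to $\ell_1$ and $\neg\ell_2$ by tests of order $1$, and to $\ell_3$ and $\neg\ell_2$ by tests of order $2$.

The path and the cycles cover all states, and $r$ reaches them by nominal edges. So the pair is structurally controllable. No perturbed edge lies on a cycle, and the construction has linear size.

\emph{Tolerant realizations.} Let $p_l$ be the product of the first $l$ path weights. With absent edges having weight zero, put
\[
\alpha_c(\tau)=\frac{a_{(v_2,c)}\,p_2+a_{(v_6,c)}\,p_6\,\tau}{a_{(v_9,c)}} .
\]
This function is constant for a literal, a multiple of $\tau$ for a variable, and affine for a clause.

Let $\gamma_Z$ be the product of the weights of a cycle $Z$. Its eigenvalues satisfy $z^{|Z|}=\gamma_Z$. They share the real value $\tau_Z=z^{-4}$, which is $\gamma_Z^{-1}$ for a $4$-cycle and $\gamma_Z^{-2}$ for a $2$-cycle.

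Call a real realization \emph{regular} if its nominal weights are nonzero, no two cycles share an eigenvalue, and all numbers $\alpha_c(\tau_Z)$ are nonzero. Almost every realization is regular. We claim that a regular realization is $\R$-tolerant if and only if every $\gamma_Z$ is negative and every test $Z$ of order $k$ between $c,c'$ satisfies
\begin{equation}\label{eq:test}
(k-1)(\alpha+\alpha')^2<8\alpha\alpha',
\end{equation}
where $\alpha=\alpha_c(\tau_Z)$ and $\alpha'=\alpha_{c'}(\tau_Z)$.

The eigenvalue zero is controllable under every perturbation. Indeed, (\ref{eq:col}) with $z=0$ forces $q$ to vanish first on the tests, then on the cells, then on $v_2,\dots,v_9$, and finally on $v_1$.

Let $z$ be an eigenvalue of a cycle $Z$. It is a simple eigenvalue of $A$. Let $q$ be its left eigenvector, and let $U$ be the set of states outside $Z$ that reach $Z$. Block elimination gives
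\[
q\T b=q_Z\T A_{ZU}\,g,\qquad g=(zI-A_{UU})^{-1}b_U .
\]
Put $\omega=1/z$, and let $\delta$ be the weight of $(r,v_9)$. Then $g_{v_l}=p_l\omega^l$ for $l\le8$, and $g_{v_9}=\omega\eta$ with $\eta=\delta+p_9\tau_Z^2$. As $\delta$ ranges over $\R$, so does $\eta$. The weighted sum of the $g_v$ entering a cell $c$ from the path is
\[
a_{(v_9,c)}\,\omega\,\bigl(\eta+\omega\alpha_c(\tau_Z)\bigr).
\]
So if $Z$ is the cell $c$, then $z$ is uncontrollable exactly when
\begin{equation}\label{eq:cell}
\eta+\omega\alpha_c(\tau_Z)=0 .
\end{equation}
If $Z$ is a test, then $g_c$ is the sum above times $\omega/(1-\gamma_c\tau_Z)$, and likewise for $c'$. By (\ref{eq:col}), the entries of $q$ at opposite vertices of $Z$ have as ratio a nonzero real multiple of $z^k$. So $z$ is uncontrollable exactly when
\begin{equation}\label{eq:pair}
\eta+\omega\alpha+\theta z^k(\eta+\omega\alpha')=0,
\end{equation}
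where $\theta$ is a nonzero real constant times the perturbed weight entering $Z$.

If some $\gamma_Z>0$, we can take $z$ real. Then (\ref{eq:cell}), or (\ref{eq:pair}) with $\theta=0$, has a real solution.

Now let all $\gamma_Z<0$. Then $\omega\notin\R$, so (\ref{eq:cell}) has no real solution. For a test, $z^k$ is purely imaginary and $\eta+\omega\alpha'\ne0$. So (\ref{eq:pair}) has a real solution exactly when $(\eta+\omega\alpha)/(\eta+\omega\alpha')$ is purely imaginary for some real $\eta$. This means
\[
\eta^2+(\alpha+\alpha')(\operatorname{Re}\omega)\,\eta+\alpha\alpha'|\omega|^2=0 .
\]
Since $(\operatorname{Re}\omega)^2=(k-1)|\omega|^2/2$, the discriminant is negative exactly under (\ref{eq:test}). The claim is proved.

\emph{From tolerance to an assignment.} If the tolerant realizations have positive measure, one of them is regular. For it, $\tau_Z>0$ in tests of order $1$ and $\tau_Z<0$ in tests of order $2$. By (\ref{eq:test}), $\alpha\alpha'>0$ in every test.

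Declare a literal $\ell$ true when its constant $\alpha_\ell$ is positive. A multiple of $\tau$ has opposite signs on the two half-lines, so $X$ and $\neg X$ receive opposite values. Suppose the three literals of a clause had equal values. Its affine function would take both signs on $\tau>0$ and both signs on $\tau<0$. This is impossible, so the assignment is a solution.

\emph{From an assignment to tolerance.} The weights let us prescribe the coefficients of the $\alpha_c$ and the products $\gamma_Z$ independently. Take all $\gamma_Z<0$. Set $\alpha_\ell=1$ for true literals and $\alpha_\ell=-1$ for false ones. Give the cell of a variable the function $\tau$ if it is true and $-\tau$ if it is false, and use $|\tau_Z|=1$ in its tests.

For a clause, put $\epsilon=\alpha_{\neg\ell_2}$. At least one of $\alpha_{\ell_1},\alpha_{\ell_3}$ equals $\epsilon$. Give the clause the function $\epsilon(1+\tau)$ if $\alpha_{\ell_1}=\epsilon$, and $\epsilon(1-\tau)$ otherwise. Use $|\tau_Z|=1/2$ in its tests with literals of value $\epsilon$, and $|\tau_Z|=2$ in the remaining test, if there is one.

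In every test the ratio of $\alpha$ to the literal's constant is then $1/2$, $1$ or $3/2$, so (\ref{eq:test}) holds. All the inequalities are strict and persist on an open set. The regular members of this set are $\R$-tolerant and have positive measure.

Thus the real SCRP is feasible almost everywhere exactly when the instance has no solution. \hfill$\square$

\end{document}
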